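# On the Lifetime Privacy Budget of a Data Market: Compounding Preferences, Bounded Payments, and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer who uses a database repeatedly spends a privacy budget equal to the sum of the differential privacy parameters of her uses. We ask how large this sum is, and what it costs, when she designs the market optimally. We work in a version of the dynamic market of Zhang and Zhu in which $n$ owners have private, evolving preferences and the buyer can let at most $k$ of them leave. Preferences compound: each is an exogenous process multiplied by the exponential of the budget already spent. We first show that, for every horizon, an optimal market pays the owners less in expected total than the value of one noiseless use of the data. We then consider independent owners with a regular prior and i.i.d. multiplicative shocks of mean one, under a moment condition, with $k+1\le n/2$ and with the value of a use proportional to $n$. Here we determine the budget up to an explicit error. Its leading term depends on $n$ and $k$ only through $N=\log(n/(k+1))$. For lognormal shocks with logarithmic mean $-\mu$ and horizon $T$, that term is $(\sqrt{\mu T}-\sqrt N)_+^2$. As $T\to\infty$, the expected budget stays bounded exactly when $T\le N/h+O(\sqrt T)$, where $h$ is a constant of the shock distribution, and we give its limit in this range.

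## 1 Introduction

Differential privacy is promised one use at a time, but an owner is exposed to all uses together. If the uses have parameters $\epsilon_0,\dots,\epsilon_T$, the guarantee he finally holds is $S_T=\epsilon_0+\dots+\epsilon_T$. We call $S_T$ the *lifetime budget*.

Zhang and Zhu [1] proposed a market in which the parameters are set by trade. A buyer chooses one common $\epsilon_t$ in each period and compensates the owners. Their preferences evolve through an *instrumental kernel* that depends on past uses, and they may leave at the end of any period. That work studies the incentive constraints of the market and does not determine $S_T$. This leads to our question. *If the kernel accounts for composition, does the optimal market impose a finite lifetime budget on itself?*

We say that a kernel accounts for composition if two successive uses cost an owner as much, in expectation, as one use with the summed parameter. Exactly one kernel of product form has this property. Under it, privacy becomes more expensive as it is spent, which restrains the buyer. The restraint, however, comes from a shrinking minority of owners with very high preferences. It fails once the buyer can afford to let that minority go.

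The contributions of this paper are the following.

1. For compounding preferences with arbitrary exogenous dynamics, we obtain an exact formula for the expected total payment of an optimal market. The payment is less than the value of one noiseless use, whatever the horizon. This bound is sharp.

2. For the product kernel with independent owners (Assumption 2), we determine the lifetime budget, the schedule of allocations and the buyer's surplus. The error is $O(\sqrt{1+T/N}\,\log T)$, uniformly in $n$, $k$ and $T$. To this accuracy, permitting $k$ departures has the same effect as dividing the population by $k+1$.

3. Under the same assumption and as $T\to\infty$, we locate the transition from a bounded to an unbounded budget. It occurs in a window of width $\sqrt T$ around $T=N/h$. We give the limiting budget and payment before and inside this window.

### Organization

Section 2 reviews related work and Section 3 gives preliminaries. Section 4 describes the market. Section 5 characterizes optimal markets, and Section 6 determines their lifetime budget. Section 7 concludes. Table 1 lists the notation, and the longer proofs are in the appendices.

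## 2 Related Work

Ghosh and Roth [2] introduced auctions for privacy and motivated the loss $v(e^\epsilon-1)$. Hsu et al. [3] used this loss to choose $\epsilon$ for a study, and remarked that earlier studies may raise an owner's base cost. Our kernel is a quantitative form of that remark. Li et al. [4] price multiple queries so as to exclude arbitrage, which is close in spirit to our consistency requirement. Ghosh and Ligett [5] and Bassily et al. [6] study endogenous participation in a single computation. The idea that the departure of the most demanding members can lower quality for the rest is due to Hirschman [7].

Our reduction of the buyer's problem to a control problem uses known methods. These are Myerson's virtual costs [8], team payments [9], and the weighting by initial reports of Kakade, Lobel and Nazerzadeh [10]. Pavan, Segal and Toikka [11] give the general theory. We adapt the construction of [10] to voluntary stopping and claim no novelty for the method.

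The function that describes the budget comes from Derrida's random energy model [12, 13]. For uncontrolled sums of independent random products, the phase transition, the free energy and the factor $1/2$ at the critical point are known from Khorunzhiy [14], Cranston and Molchanov [15] and Kabluchko [16]. We use the exponential tilting and truncation found in this literature. In our problem the sum is controlled: the buyer deletes terms online and makes irreversible purchases against what remains. We prove the uniform estimates this requires.

In contrast with these works, we determine the composed guarantee and the total payment of an optimal dynamic privacy market. We know of no earlier result of this kind.

## 3 Preliminaries

### 3.1 Differential Privacy

A randomized algorithm is $\epsilon$-differentially private if changing one record changes the probability of any event by a factor of at most $e^\epsilon$ [17]. A sequence of algorithms with parameters $\epsilon_0,\dots,\epsilon_T$ is $(\sum_t\epsilon_t)$-differentially private, and in general no smaller parameter is valid. We take preferences to be independent of the records. Conditional on the preferences, the allocations are then constants, and an owner who stays to the end has the guarantee $S_T$.

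### 3.2 One-Stage Market

As in [1], an owner (he) with preference $v>0$ loses $\ell(v,\epsilon)=v(e^\epsilon-1)$ from a use with parameter $\epsilon$. The buyer (she) loses $Le^{-\epsilon}$ relative to a noiseless use. Her gain relative to $\epsilon=0$ is therefore $Lu(\epsilon)$, where
$$u(\epsilon)=1-e^{-\epsilon}.$$
Thus $L$ is the value of one noiseless use.

If the preferences are known and sum to $LZ$, she maximizes the strictly concave function $u(\epsilon)-Z(e^\epsilon-1)$. Its maximizer on $[0,\infty)$ is
$$\bar\epsilon(Z)=\tfrac12\log^+(1/Z),\tag{1}$$
where $\log^+=\max\{\log,0\}$.

## 4 Dynamic Data Privacy Market Model

The owners are $\mathbb I=\{1,\dots,n\}$ and the periods are $0,\dots,T$. Write
$$S_t=\sum_{s\le t}\epsilon_s,\qquad S_{-1}=0,\qquad q_t=e^{S_t}-e^{S_{t-1}}.$$

### 4.1 Preference Dynamics

Preferences evolve as $v_{i,t+1}=K_{t+1}(v_{i,t},\epsilon^t;c_{i,t+1})$. Here $K$ is the instrumental kernel, $\epsilon^t=(\epsilon_0,\dots,\epsilon_t)$, and $c_{i,t+1}$ is an independent intrinsic shock.

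If preferences stayed constant, the buyer could split a use with parameter $\epsilon$ into many small uses. She would then owe about $v\epsilon$ in place of $v(e^\epsilon-1)$ for the same guarantee. The next definition excludes this.

**Definition 1.** A kernel is *composition-consistent* if, for all $t$, $v$, $\epsilon^t$ and $\epsilon'>0$,
$$\ell(v,\epsilon_t)+\mathbb E\,\ell\big(K_{t+1}(v,\epsilon^t;c),\epsilon'\big)=\ell(v,\epsilon_t+\epsilon').$$

**Proposition 1.** *A kernel is composition-consistent if and only if $\mathbb E K_{t+1}(v,\epsilon^t;c)=ve^{\epsilon_t}$. Among kernels of the product form $\kappa_t(v,\epsilon^t)\,c$ with $\mathbb Ec=1$, the only such kernel is $ve^{\epsilon_t}c$.*

*Proof.* We have $\ell(v,\epsilon_t+\epsilon')-\ell(v,\epsilon_t)=ve^{\epsilon_t}(e^{\epsilon'}-1)$. Divide the defining identity by $e^{\epsilon'}-1$. The second claim follows from the first. $\square$

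The next assumption is general, and the one after it specializes to the kernel just found.

**Assumption 1 (Compounding preferences).** $v_{i,t}=e^{S_{t-1}}x_{i,t}$, where the law of the positive *base preferences* $(x_{i,t})$ does not depend on the market.

Dependence across owners and periods is allowed here. An active owner's loss in period $t$ equals $x_{i,t}q_t$.

**Assumption 2 (Product kernel).** Assumption 1 holds with $x_{i,t}=v_{i,0}M_{i,t}$, where $M_{i,t}=c_{i,1}\cdots c_{i,t}$ and $M_{i,0}=1$. In addition:

- (i) The $v_{i,0}$ are i.i.d. with distribution $F$ and a continuous positive density $f$ on $[\underline v,\bar v]\subset(0,\infty)$. The ratio $F(v)/(vf(v))$ is nondecreasing.
- (ii) The shocks are i.i.d., independent of the $v_{i,0}$, positive and nonconstant, with mean one. The function $\Lambda(\theta)=\log\mathbb Ec^\theta$ is finite on an open interval containing $[0,1]$.
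- (iii) $L=\lambda n$ for some $\lambda>0$, and the number $k$ of permitted departures (Section 4.3) satisfies $k+1\le n/2$.

Uniform priors satisfy (i), and lognormal shocks satisfy (ii).

### 4.2 Stopping and Dynamic Incentive Compatibility

Let $A_t$ be the set of active owners, with $A_0=\mathbb I$. In period $t$, these owners observe and report their preferences, and the reports are published. The market then chooses $\epsilon_t\in[0,\infty)$, real payments $p_{i,t}$, and a set of owners to be *released*. All three are measurable functions of the public history.

Released owners leave at the end of the period, and any other owner may also choose to leave. An owner who has left has no further loss or payment. His payoff is his total payment minus his total loss.

An owner is *obedient* if he reports truthfully and stays until released. We require payments and losses under obedience to be integrable, both unconditionally and given any one owner's initial preference.

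**Definition 2.** A market is *dynamically incentive compatible* (DIC) if obedience maximizes each active owner's expected continuation payoff at every history, provided the others have been and remain obedient.

The market is *ex-ante individually rational* if each owner's expected payoff is nonnegative. It is *interim individually rational* if this holds given every value of his initial preference. Either notion may be fixed as the IR constraint in what follows.

### 4.3 The Buyer's Mechanism Design Problem

In [1], departures do not reduce the buyer's utility. Without a further constraint she could then release everyone. We keep her utility and add a *quorum*: $|A_T|\ge n-k$ under obedience, where $0\le k<n$.

Let $G=\sum_tu(\epsilon_t)$, and let $\mathrm{Pay}$ be the expected sum of all payments. The buyer solves
$$\max\ \Pi=L\,\mathbb EG-\mathrm{Pay}\qquad\text{subject to DIC, IR and the quorum.}\tag{2}$$
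This is equivalent to minimizing her expected cost. A solution is an *optimal market*.

**Remark 1.** Besides the quorum, we depart from [1] in three ways. Allocations and later preferences are not confined to compact sets. Owners decide whether to stop after seeing the period's reports. They also anticipate each other's departures correctly. None of our proofs relies on a result of [1].

## 5 Characterization of Optimal Markets

We first determine the total payment, without solving (2).

**Theorem 1.** *Suppose Assumption 1 holds. Every optimal market satisfies*
$$\mathrm{Pay}=L\,\mathbb E\sum_{t=0}^Te^{-S_t}\big(1-e^{-\epsilon_t}\big)\le L\,\mathbb E\big[1-e^{-S_T}\big]<L.$$

*Proof.* See Appendix A. $\square$

Theorem 1 shows that the entire stream of uses is bought for less than the value of one noiseless use. The buyer can halve every loss and every payment, with no effect on incentives, by giving up at most $\log2$ of lifetime budget. A large total payment therefore cannot be optimal.

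**Corollary 1.** *Suppose Assumption 1 holds and $x_{i,t}\ge\underline x>0$ for all $i,t$. For every $T$, every optimal market satisfies*
$$\mathbb Ee^{S_T}\le1+\frac{L}{(n-k)\underline x}.$$

*Proof.* Each of the at least $n-k$ owners who stay loses at least $\underline x(e^{S_T}-1)$. By IR, the expected total loss is at most $\mathrm{Pay}<L$. $\square$

A floor on base preferences thus gives a guarantee independent of the horizon. The product kernel has no floor, since $M_{i,t}\to0$ almost surely. To study it, we reduce (2) to a control problem.

Put $\psi(v)=v+F(v)/f(v)$ under interim IR, and $\psi(v)=v$ under ex-ante IR. The mean $\bar\psi=\mathbb E\psi(v_{i,0})$ equals $\bar v$ in the first case and $\mathbb Ev_{i,0}$ in the second. Define
$$w_i=\frac{\psi(v_{i,0})}{\lambda},\qquad Z_t=\frac1n\sum_{i\in A_t}w_iM_{i,t},\qquad\Psi=\sum_{t=0}^TZ_tq_t .$$
A *policy* chooses $\epsilon_t\ge0$ and $A_{t+1}\subseteq A_t$, subject to the quorum, as functions of the initial preferences and the shocks up to period $t$. The relaxed problem is
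$$W^*=\sup_{\text{policies}}\mathbb E[G-\Psi].\tag{3}$$

**Proposition 2.** *Suppose Assumption 2 holds. An optimal market exists, and its surplus is $LW^*$. Every optimal market induces an optimal policy for (3) and satisfies, almost surely,*
$$S_t\le\max_{s\le t}\log^+(1/Z_s)\quad\text{for all }t.\tag{4}$$

*Proof.* See Appendix B. $\square$

By (4), the remaining owners protect one another for as long as their average virtual base preference stays away from zero.

## 6 The Lifetime Budget and Its Phase Transition

Under Assumption 2, define
$$N=\log\frac n{k+1},\qquad\mu=-\mathbb E\log c,\qquad h=\mathbb E[c\log c],\qquad\sigma^2=\Lambda''(1).$$
All four are positive. The *budget curve* is
$$g_N(t)=\sup_{0<\theta\le1}\frac{-t\Lambda(\theta)-(1-\theta)N}{\theta},\tag{5}$$
and we write $g=g_N$.

This is a supremum of affine functions of $t$ whose slopes lie in $[0,\mu]$. Hence $g$ is convex, and the increments $d_0=0$ and $d_t=g(t)-g(t-1)$ are nondecreasing and lie in $[0,\mu]$. The curve vanishes exactly for $t\le N/h$ (Lemma 1).

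**Theorem 2.** *Suppose Assumption 2 holds and $T\ge2$. Put $\Delta=\sqrt{1+T/N}\,\log T$. There is a constant $C$, depending only on $\lambda$, $F$ and the law of $c$, such that every optimal market satisfies:*

- *(i) $\mathbb E|S_T-g(T)|\le C\Delta$ and $\mathbb E\max_t(S_t-g(t))_+\le C\Delta$;*
- *(ii) $\mathbb E\sum_t\min\{(\epsilon_t-d_t)^2,1\}\le C\Delta$;*
- *(iii) $\big|\Pi/L-\sum_tu(d_t)\big|\le C\Delta$.*

*Proof.* See Appendix C. $\square$

Since $N\ge\log2$, the error $\Delta$ is always $o(T)$. It is $O(\log T)$ when $T=O(N)$. The curve does not depend on the value of the data, on the prior, or on the choice of IR constraint.

The intuition is as follows. The mean of $M_{i,t}$ is always one, but it is carried by a fraction of roughly $e^{-ht}$ of the population. These owners keep $Z_t$ up. Once $ne^{-ht}$ falls below $k+1$, they have either disappeared or become few enough to be released.

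**Corollary 2.** *In Theorem 2, let $\log c$ be normal with mean $-\mu$ and variance $2\mu$. Then $h=\mu$, and*
$$\mathbb E\Big|S_T-\Big(\sqrt{\mu T}-\sqrt{\log\tfrac n{k+1}}\Big)_+^2\Big|\le C\Delta .$$

*Proof.* Here $\Lambda(\theta)=\mu\theta(\theta-1)$. The supremum in (5) is attained at $\theta=\min\{1,\sqrt{N/(\mu t)}\}$. $\square$

Theorem 2 is too coarse to decide when the budget is bounded. The next theorem decides this. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Suppose Assumption 2 holds, with $\lambda$, $F$ and the law of $c$ fixed. Consider optimal markets along a sequence with $T\to\infty$ and*
$$\frac{N-hT}{\sigma\sqrt T}\to z\in[-\infty,+\infty].$$

- *(i) If $z>-\infty$, then*
$$S_T\to\log^+\frac{\lambda}{\bar\psi\,\Phi(z)}\ \text{ in }L^1,\qquad\frac{\mathrm{Pay}}L\to\Big(1-\frac{\bar\psi\,\Phi(z)}\lambda\Big)_+ .$$
- *(ii) If $z=-\infty$, then $\mathbb ES_T\to\infty$.*

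*Proof.* See Appendix D. $\square$

Passing to subsequences shows that $\mathbb ES_T$ is bounded if and only if $T\le N/h+O(\sqrt T)$. Well before the transition, the market selects the budget $\log^+(\lambda/\bar\psi)$. If $\lambda\ge\bar\psi$, the budget at $z=0$ is larger by exactly $\log 2$. Letting $\lambda$ grow shows that the bound $L$ in Theorem 1 cannot be replaced by a smaller multiple of $L$.

The departure of a vanishing fraction of owners can move the market across the transition. Take lognormal shocks, $n\to\infty$ and $T\sim(\log n)/(2\mu)$. With $k=0$, the budget converges to a constant. With $k\sim n^{3/4}$, it grows like $(2^{-1/2}-2^{-1})^2\log n$. In both cases the expected payment per owner is below $\lambda$.

**Remark 2.** The curve does not depend on exact consistency with composition. For the kernel $ve^{\gamma\epsilon_t}c$ with $0<\gamma\le2$, Theorem 2 holds with $g/\gamma$ and $d_t/\gamma$ in place of $g$ and $d_t$, and with $C$ depending also on $\gamma$. Appendix C lists the changes to the proof.

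## 7 Conclusion

We have determined what an optimal dynamic privacy market pays and how much privacy it spends. With compounding preferences, its expected total payment is less than the value of one noiseless use. With the product kernel and independent owners, it keeps a bounded lifetime budget for about $h^{-1}\log(n/(k+1))$ periods and then follows the curve (5). Owners are compensated in expectation throughout, so what deteriorates is the formal guarantee. Our results concern pure differential privacy and allow an entry fee. Markets restricted to nonnegative payments, and the budget under correlated shocks, remain to be studied.

**Table 1: Summary of Notations**

| Symbol | Meaning |
|---|---|
| $\epsilon_t$, $S_t$, $q_t$ | allocation, budget spent, increment of $e^{S_t}$ |
| $v_{i,t}$, $x_{i,t}$, $M_{i,t}$ | preference, base preference, product of shocks |
| $A_t$, $k$, $N$ | active owners, permitted departures, $\log(n/(k+1))$ |
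| $L$, $G$, $\Pi$ | value of a noiseless use, normalized gain, surplus |
| $Z_t$, $\Psi$, $W^*$ | average virtual base preference, virtual cost, value of (3) |
| $g$, $d_t$, $\Delta$ | budget curve, its increments, error scale |

## Appendix A: Proof of Theorem 1

Since $S_{t-1}$ is public, we may regard a market as receiving reports of base preferences. Let $\Gamma$ be optimal and let $\xi>0$. Define $\Gamma^\xi$ to make the same releases on the same base reports, to pay $\xi p_{i,t}$, and to use the budgets
$$S^\xi_t=\log\big(1+\xi(e^{S_t}-1)\big).$$

These budgets are nondecreasing in $t$, and $q_t^\xi=\xi q_t$. The law of the base preferences is unchanged. The two markets therefore induce the same game, except that every owner's payoff is multiplied by $\xi$. Hence $\Gamma^\xi$ satisfies DIC, IR and the quorum. Its surplus is
$$\Pi(\xi)=L\,\mathbb E\sum_t\frac{\xi q_t}{1+\xi(e^{S_t}-1)}-\xi\,\mathrm{Pay}.$$

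The derivative of the $t$-th summand is $q_t/(1+\xi(e^{S_t}-1))^2$, which lies in $[0,1/\xi]$. We may thus differentiate under the expectation. Optimality gives $\Pi'(1)=0$, that is,
$$\mathrm{Pay}=L\,\mathbb E\sum_tq_te^{-2S_t}.$$
Finally, $q_te^{-2S_t}=e^{-S_t}u(\epsilon_t)\le e^{-S_{t-1}}-e^{-S_t}$, and the right side telescopes. $\square$

## Appendix B: Proof of Proposition 2

**Upper bound.** Consider a feasible market under interim IR. Given $v_{i,0}=r$, let $P_i(r)$ be owner $i$'s expected total payment, and let $Q_i(r)$ be the expectation of $\sum_{t:\,i\in A_t}M_{i,t}q_t$.

An owner with initial preference $v$ can report $rM_{i,t}e^{S_{t-1}}$ in every period and stay until released. This earns him $P_i(r)-vQ_i(r)$. His obedient payoff $U_i$ therefore satisfies $U_i(v)\ge U_i(r)-(v-r)Q_i(r)$ for all $v,r$. It follows that $U_i(v)=U_i(\bar v)+\int_v^{\bar v}Q_i$. Fubini's theorem gives
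$$\mathrm{Pay}=\sum_iU_i(\bar v)+L\,\mathbb E\Psi\ge L\,\mathbb E\Psi.\tag{6}$$
Under ex-ante IR, $\mathrm{Pay}\ge L\,\mathbb E\Psi$ follows directly from the constraint. In both cases $\Pi\le L\,\mathbb E[G-\Psi]\le LW^*$.

**The relaxed problem.** Put $\alpha(v)=\psi(v)/v$, which is nondecreasing, and $y_{j,t}=\alpha(v_{j,0})v_{j,t}/L$. Then $\sum_{j\in A_t}y_{j,t}=e^{S_{t-1}}Z_t$. The Bellman equation for (3) has $V_{T+1}=0$ and
$$V_t(A,y)=\max_{\epsilon,\,A'}\Big\{u(\epsilon)-(e^\epsilon-1)\sum_{j\in A}y_j+\mathbb EV_{t+1}\big(A',(e^\epsilon y_jc_j)_{j\in A'}\big)\Big\},$$
where $\epsilon\ge0$, $A'\subseteq A$ and $|A'|\ge n-k$.

Suppose $V_{t+1}$ is bounded, continuous and nonincreasing in $y$. By (1), every $\epsilon>\bar\epsilon(\sum_jy_j)$ is then strictly worse than $\bar\epsilon(\sum_jy_j)$. The maximum is thus taken over a compact set that varies continuously with $y$. So $V_t$ has the same three properties, and a measurable maximizer exists. By backward induction this holds for all $t$. Also $0\le V_t\le T+1$.

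An optimal policy selects maximizers almost surely. Whenever it has $\epsilon_t>0$, therefore,
$$S_t\le S_{t-1}+2\epsilon_t\le\log(1/Z_t).\tag{7}$$
Applying (7) at the last period up to $t$ with a positive allocation gives (4).

**Implementation.** Fix a measurable maximizer. The market sets $\alpha_j=\alpha(\hat v_{j,0})$ from the initial reports and applies the maximizer to the reported state $(\alpha_j\hat v_{j,t}/L)_{j\in A_t}$. It pays each active owner $i$
$$\frac1{\alpha_i}\Big[Lu(\epsilon_t)-\sum_{j\in A_t\setminus\{i\}}\alpha_j\ell(\hat v_{j,t},\epsilon_t)\Big].$$
A released owner also receives $L/\alpha_i$ times the term $\mathbb EV_{t+1}$ of the Bellman equation, evaluated at the reports and the chosen action. If an unreleased owner leaves, the market shuts down. In period 0, each owner pays a fee specified below.

Suppose the others are obedient. Apart from the fee, owner $i$'s period payoff is $L/\alpha_i$ times the period reward in the Bellman equation, evaluated at his true preference with weight $\alpha_i$. His release payment is the same multiple of the expected remaining reward. Leaving unreleased gives him zero from then on, which is the remaining reward of the feasible policy $\epsilon\equiv0$.

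Every strategy therefore gives him $L/\alpha_i$ times the value of some feasible policy. This is at most $L/\alpha_i$ times the expected value of $V_t$ at the true state. For $t\ge1$, obedience attains this bound, so DIC holds in those periods.

For period 0, let $H(\omega)$ be the expectation of $LV_0$ when $y_i=\omega/L$ and the other owners are truthful. Let $Q(\omega)$ be the expectation of $\sum_{t:\,i\in A_t}M_{i,t}q_t$ under the corresponding optimal policy. It is finite because $\omega Q(\omega)\le L(T+1)$. Using that policy, as a function of the shocks, at another weight $\omega'$ gives
$$H(\omega')\ge H(\omega)-(\omega'-\omega)Q(\omega).$$
Hence $Q$ is nonincreasing and $H(\omega')-H(\omega)=-\int_\omega^{\omega'}Q$.

Under interim IR, put $U(r)=\int_r^{\bar v}Q(\psi(s))\,ds$, and charge the fee $H(\psi(r))/\alpha(r)-U(r)$ for the report $r$. An owner with initial preference $v$ who reports $r$ earns at most
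$$U(r)+\frac{H(\alpha(r)v)-H(\alpha(r)r)}{\alpha(r)}=U(r)+\int_v^rQ(\alpha(r)s)\,ds\le U(r)+\int_v^rQ(\alpha(s)s)\,ds=U(v).$$
The inequality holds for either order of $r$ and $v$, because $\alpha$ is nondecreasing and $Q$ is nonincreasing. Obedience earns $U(v)\ge0$, and $U(\bar v)=0$. So the market is DIC and IR, and (6) holds with equality.

Under ex-ante IR we have $\alpha\equiv1$. The constant fee $\mathbb EH(v_{i,0})$ then gives DIC and makes IR bind.

In both cases the payments are bounded and the surplus is $LW^*$. By the upper bound, every optimal market induces an optimal policy. $\square$

## Appendix C: Proof of Theorem 2

Below, $C$ denotes constants that depend only on $\lambda$, $F$ and the law of $c$. The weights lie in a fixed interval $[\underline w,\bar w]\subset(0,\infty)$. We write $M_t$ for a generic $M_{i,t}$.

The function $\Lambda$ is smooth, with $\Lambda(0)=\Lambda(1)=0$, $\Lambda'(0)=-\mu$ and $\Lambda'(1)=h$. For some $\eta_0\in(0,1]$, its second derivative lies between positive constants on $[-\eta_0,1]$.

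Let $\mathbb P_\theta$ be the law under which each shock is reweighted by $c^\theta e^{-\Lambda(\theta)}$. Under it, $\log M_t$ has mean $t\Lambda'(\theta)$ and variance $t\Lambda''(\theta)$.

We use two classical inequalities.

- *Chernoff.* A sum $Y$ of independent $[0,1]$-valued variables satisfies $\mathbb P(Y\le(1-\delta)\mathbb EY)\le e^{-\delta^2\mathbb EY/2}$ for $0<\delta<1$.
- *Berry–Esseen.* Consider $t$ i.i.d. variables with variance $\varsigma^2$ and third absolute central moment $\varrho$. The distribution function of their standardized sum is uniformly within $\varrho/(\varsigma^3\sqrt t)$ of $\Phi$.

**Lemma 1.** *Let $N>0$ be arbitrary. Let $\theta_N(t)$ be the maximizer in (5), and put $a_N(t)=e^{N-g_N(t)}$.*

- *(a) $g_N(t)=0$ if and only if $ht\le N$. The function $\theta_N$ is nonincreasing, $1/\theta_N(t)\le C\sqrt{1+t/N}$, and $\mu t-g_N(t)\le C\sqrt{tN}$.*
- *(b) For $y\ge0$, $\ \mathbb E\min\{M_t/(e^ya_N(t)),1\}\le e^{-N-\theta_N(t)y}$.*
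- *(c) $\mathbb E\min\{M_t/a_N(t),1\}\ge e^{-N}/(C\sqrt{t+1})$.*

*Proof.* (a) Let $I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)=\int_0^\theta r\Lambda''(r)\,dr$. It increases from $0$ to $h$ on $[0,1]$ and is at most $C\theta^2$. The $\theta$-derivative of the expression in (5) is $(N-tI(\theta))/\theta^2$.

So $\theta_N(t)=1$ and $g_N(t)=0$ if $ht\le N$. Otherwise $tI(\theta_N(t))=N$ and $g_N(t)>0$. This proves all but the last claim. For that claim, use $-\Lambda(\theta)/\theta\ge\mu-C\theta$ and take $\theta=\sqrt{N/t}$ when $t\ge N$. When $t<N$, use $\mu t\le\mu\sqrt{tN}$.

(b) Write $\theta=\theta_N(t)$ and $a=a_N(t)$. By (5), $e^{t\Lambda(\theta)}a^{-\theta}=e^{-N}$. Now apply $\min\{x,1\}\le x^\theta$.

(c) The case $t=0$ is immediate. For $t\ge1$, a change of measure gives
$$\mathbb E\min\{M_t/a,1\}=e^{-N}\,\mathbb E_\theta\min\{(M_t/a)^{1-\theta},(M_t/a)^{-\theta}\}.$$
If $\theta<1$, then $\log a=t\Lambda'(\theta)$. If $\theta=1$, then $\log a=N\ge t\Lambda'(1)$. In both cases the last minimum is at least $e^{-D}$ on the event $\mathcal E=\{|\log M_t-t\Lambda'(\theta)|\le D\}$.

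It remains to choose $D$. Let $\bar\sigma^2=\max_{[0,1]}\Lambda''$. The Berry–Esseen error under $\mathbb P_\theta$ is at most $C_0/\sqrt t$, uniformly in $\theta\in[0,1]$. Take $D=\bar\sigma(2C_0+1)/(2\Phi'(2))$.

If $D\le2\bar\sigma\sqrt t$, then
$$\mathbb P_\theta(\mathcal E)\ge\frac{2\Phi'(2)D/\bar\sigma-2C_0}{\sqrt t}=\frac1{\sqrt t}.$$
Otherwise Chebyshev's inequality gives $\mathbb P_\theta(\mathcal E)\ge3/4$. $\square$

The next lemma limits the effect of releases, even if they are chosen with hindsight. Define
$$\underline Z_t=\min_{|A|\ge n-k}\frac1n\sum_{i\in A}w_iM_{i,t},\qquad R=\max_{t\le T}\big(\log(1/\underline Z_t)-g(t)\big)_+ .$$

**Lemma 2.** *$\mathbb ER\le C\Delta$ and $\|R\|_2\le CT$.*

*Proof.* Let $0<\eta\le\eta_0$. Every admissible $A$ has $|A|\ge n/2$, so Jensen's inequality gives
$$\Big(\frac1{|A|}\sum_{i\in A}M_{i,t}\Big)^{-\eta}\le\frac2n\sum_{i\in\mathbb I}M_{i,t}^{-\eta}.$$
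Hence $\mathbb E\underline Z_t^{-\eta}\le Ce^{t\Lambda(-\eta)}\le Ce^{\eta\mu t+C\eta^2T}$.

Put $R_0=\max_t(\log(1/\underline Z_t)-\mu t)_+$ and $\eta=\eta_0\sqrt{(\log T)/T}$. Summing over $t$ gives $\mathbb Ee^{\eta R_0}\le T^C$. Thus $\mathbb P(\eta R_0>C\log T+y)\le e^{-y}$ for $y\ge0$, and $\|R_0\|_2\le C\sqrt{T\log T}$. Since $R\le R_0+\mu T$, the second claim follows.

*Case $N\le4\log T$.* By Lemma 1(a), $R\le R_0+C\sqrt{TN}$. So $\mathbb ER\le C\sqrt{T\log T}\le C\Delta$.

*Case $N>4\log T$.* Put $N'=N-2\log T\ge N/2$. Fix $t$, let $a=a_{N'}(t)$, and let $Y=\sum_i\min\{M_{i,t}/a,1\}$. By Lemma 1(c),
$$\mathbb EY\ge\frac{(k+1)T^2}{C\sqrt{T+1}}\ge\frac{(k+1)T}C.$$
By Chernoff's inequality, $Y\ge2(k+1)$ except with probability at most $Ce^{-T/C}$. For bounded $T$ this statement holds trivially after enlarging $C$.

Deleting $k$ terms reduces $Y$ by at most $k$. On the event just described, therefore, $\underline Z_t\ge\underline w\,ae^{-N}$. Evaluating the expression in (5) at $\theta_{N'}(t)$ gives
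$$\log(1/\underline Z_t)\le g_{N'}(t)+(N-N')+C\le g_N(t)+\frac{N-N'}{\theta_{N'}(t)}+C\le g(t)+C\Delta .$$
This holds for all $t$ outside an event of probability at most $C(T+1)e^{-T/C}$. By the Cauchy–Schwarz inequality and the second claim, that event contributes at most $C$ to $\mathbb ER$. $\square$

We next construct an online policy that nearly follows the curve. Let $G^*=\sum_tu(d_t)$.

**Lemma 3.** *$W^*\ge G^*-C\Delta$.*

*Proof.* Put $y=2\log T/\theta_N(T)$, so that $y\le C\Delta$. Put $b_0=0$ and $b_{t+1}=(g(t)-y)_+$. At the end of period $t<T$, *flag* every owner with $M_{i,t}>e^ya_N(t)$.

The policy sets $\epsilon_0=0$. As long as at most $k$ owners have ever been flagged, it releases them and sets $S_{t+1}=b_{t+1}$. Otherwise it *aborts*: it releases nobody else and sets all later allocations to zero.

By Lemma 1(b), for every $t\le T$,
$$\mathbb E\min\{M_t/(e^ya_N(t)),1\}\le e^{-N}T^{-2}.\tag{8}$$
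The expected number of flagged owners is thus at most $nTe^{-N}T^{-2}=(k+1)/T$. By Markov's inequality, the policy aborts with probability at most $1/T$.

If $q_{t+1}>0$, then $q_{t+1}\le e^{g(t)-y}=e^N/(e^ya_N(t))$, and every owner in $A_{t+1}$ has $M_{i,t}\le e^ya_N(t)$. The next shock is independent and has mean one. So (8) gives $\mathbb E[Z_{t+1}q_{t+1}]\le\bar wT^{-2}$, and $\mathbb E\Psi\le\bar w$.

Without an abort, $\epsilon_{t+1}\le d_t$ and $\sum_{t<T}(d_t-\epsilon_{t+1})=g(T-1)-b_T\le y$. Since $u$ is 1-Lipschitz and at most one, $G\ge G^*-y-1$ in this case. As $G\ge0$ always and $G^*\le T$, we obtain $\mathbb EG\ge G^*-y-2$. $\square$

**Completion of the proof.** Consider an optimal market and put $D_t=S_t-g(t)$, with $D_{-1}=0$. Since $g$ is nonnegative and nondecreasing, (4) gives $D_t\le R$ for all $t$. With Lemma 2, this proves the second bound in (i).

Let $\pi_t=e^{-d_t}$, which is nonincreasing and lies in $[e^{-\mu},1]$. Let $\chi(x)=e^{-x}-1+x$, which is at least $\frac13\min\{x^2,1\}$. We have the identity
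$$G-G^*=\sum_t\pi_t(D_t-D_{t-1})-\sum_t\pi_t\chi(\epsilon_t-d_t).$$
By summation by parts, the first sum equals
$$\sum_{t<T}(\pi_t-\pi_{t+1})D_t+\pi_TD_T\le R-e^{-\mu}(-D_T)_+ .$$
Proposition 2 and Lemma 3 give $\mathbb EG\ge W^*\ge G^*-C\Delta$. Therefore
$$e^{-\mu}\,\mathbb E\Big[(-D_T)_++\sum_t\chi(\epsilon_t-d_t)\Big]\le\mathbb ER+C\Delta\le C\Delta .$$
Together with $D_T\le R$, this proves (i) and (ii). Part (iii) follows from $G^*-C\Delta\le W^*\le\mathbb EG\le G^*+\mathbb ER$. $\square$

**Changes for Remark 2.** Now $q_t=e^{\gamma S_{t-1}}(e^{\epsilon_t}-1)$. Appendix B applies with $e^{\gamma\epsilon}$ in the state transition and $e^{\gamma S_{t-1}}$ as the compounding factor. Inequality (7) becomes $\gamma S_t\le\gamma S_{t-1}+2\epsilon_t\le\log(1/Z_t)$. In Lemma 3, use the budgets $b_t/\gamma$. Their increments are at most $\mu/\gamma$, so the bound on $q_{t+1}$ gains only the factor $e^{\mu/\gamma}$. Lemmas 1 and 2 are unchanged, and the last step applies to $g/\gamma$.

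## Appendix D: Proof of Theorem 3

Put $\zeta=\bar\psi\,\Phi(z)/\lambda$ and $\phi_\zeta(S)=S-\zeta(e^S-1)$.

**A truncated mean.** Suppose $t=T-o(\sqrt T)$ and $\log a=N+o(\sqrt T)$. We have $\mathbb E\min\{M_t,a\}=\mathbb E_1\min\{1,a/M_t\}$. This lies between $\mathbb P_1(\log M_t\le\log a)$ and $\mathbb P_1(\log M_t\le\log a+T^{1/4})+e^{-T^{1/4}}$. The central limit theorem therefore gives
$$\mathbb E[w_i]\;\mathbb E\min\{M_t,a\}\to\zeta.\tag{9}$$

**Lower bound on the value.** Fix $b\ge0$. Put $j=\lceil T^{1/4}\rceil$ and $t_0=T-j$. Consider the policy that spends nothing through period $t_0$ and then flags the owners with $M_{i,t_0}>Te^N$. If at most $k$ are flagged, it releases them and sets $\epsilon_t=b/j$ in the last $j$ periods. Otherwise it spends nothing.

The expected number of flagged owners is at most $(k+1)/T$. Hence $\mathbb EG\ge(1-1/T)\,j\,u(b/j)\to b$. Later shocks have mean one, so
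$$\mathbb E\Psi\le\mathbb E[w_i]\;\mathbb E\min\{M_{t_0},Te^N\}\,(e^b-1).$$
By (9),
$$\liminf W^*\ge\phi_\zeta(b).\tag{10}$$
If $z=-\infty$, then $\zeta=0$ and $b$ is arbitrary. Since $\mathbb ES_T\ge\mathbb EG\ge W^*$ in an optimal market, part (ii) follows.

**Upper bound on the value.** Now let $\zeta>0$. Fix $\zeta'\in(0,\zeta)$ and put $a=e^N/T$. Since $ka/n\le1/T$,
$$\underline Z_t\ge\frac1n\sum_iw_i\min\{M_{i,t},a\}-\frac{\bar w}T .$$
The summands are i.i.d. and lie in $[0,\bar wa]$. Because $M_t$ is a martingale, Jensen's inequality shows that their mean is at least $\mathbb E[w_i]\,\mathbb E\min\{M_T,a\}$, which tends to $\zeta$ by (9).

Also $n/a\ge T$. Chernoff's inequality and a union bound show that the event $\Omega=\{\min_t\underline Z_t\ge\zeta'\}$ satisfies $\mathbb P(\Omega^c)\le(T+1)e^{-\delta T}$ for large $T$, with $\delta>0$ depending on $\zeta'$.

Let $B=\log^+(1/\zeta)$ and $B'=\log^+(1/\zeta')$. These maximize $\phi_\zeta$ and $\phi_{\zeta'}$ on $[0,\infty)$, where $\phi_{\zeta'}''\le-\zeta'$. On $\Omega$ we have $\Psi\ge\zeta'(e^{S_T}-1)$, and so
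$$G-\Psi\le\phi_{\zeta'}(B')-\tfrac{\zeta'}2(S_T-B')^2-(S_T-G).$$
Off $\Omega$ we have $G-\Psi\le T+1$. Take expectations in an optimal market, and use (10) with $b=B$. This gives $\limsup W^*\le\phi_{\zeta'}(B')$ and
$$\limsup\mathbb E\Big[\Big(\tfrac{\zeta'}2(S_T-B')^2+S_T-G\Big)\mathbf 1_\Omega\Big]\le\phi_{\zeta'}(B')-\phi_\zeta(B).$$

Both $(S_T-B')^2$ and $S_T-G$ are nonnegative. Moreover, $S_T\le g(T)+R$, so $\|S_T\|_2\le CT$ by Lemma 2, and $\mathbb E[S_T\mathbf 1_{\Omega^c}]\to0$. Letting $\zeta'\uparrow\zeta$ yields
$$\mathbb E|S_T-B|\to0,\qquad\mathbb EG\to B,\qquad W^*\to\phi_\zeta(B).$$
Finally, $\mathrm{Pay}/L=\mathbb EG-W^*\to\zeta(e^B-1)=(1-\zeta)_+$. $\square$
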